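# Recovering Density and Geometry from Undirected Nearest-Neighbor Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods replace a point cloud by its unweighted $k$-nearest-neighbor ($k$NN) graph. Von Luxburg and Alamgir asked whether the sampling density can be recovered from this graph alone. Existing guarantees use the directions of the edges and require $k$ to grow polynomially with the sample size. We prove that neither is needed. In every dimension $d\ge3$, a fixed $k\ge k_0(d)$ suffices to recover the density and the pairwise distances, up to scale, from the undirected graph. Recovery takes polynomial time and is uniform over the largest component, apart from a vanishing boundary layer. In the plane, it suffices that $k$ diverges, however slowly. We show that the density gradient leaves a trace in the degrees of vertices near hubs. We then aggregate this trace with a multiscale random walk, whose variance is controlled by collision probabilities.

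## 1 Introduction

Unweighted $k$NN graphs are a standard input to spectral clustering, manifold learning, and graph neural networks. In practice, $k$ is a modest constant and edge directions are usually discarded. It is therefore important to know what such a graph retains about the data.

To see the difficulty, compare a dense region with a sparse one. Every point selects $k$ neighbors in both, so the two parts of the graph look alike. Shortest paths do not resolve the ambiguity. They measure length in the metric $p^{1/d}|dx|$, where $p$ is the density [5], and this length is unchanged when the data are pushed through a conformal map.

Von Luxburg and Alamgir [1] posed the recovery problem and solved it on the line for polynomially large $k$. Hashimoto, Sun, and Jaakkola [2] treated all dimensions, again for polynomially large $k$. Their experiments succeed at $k=\log n$ and even at constant $k$, and they left the true degree requirement open. Both methods exploit the drift of directed edges toward dense regions.

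We prove that bounded degree suffices for $d\ge3$, even without directions (Theorem 1). We first find a statistic of vertex degrees that responds to the density gradient (§4.1). Its signal is polynomially smaller than its noise, so it must be averaged over many locations. These locations must be inferred from the same graph, and errors in them could bias the average by far more than the signal. We remove this bias with a random walk whose steps shrink geometrically (§4.2–4.3). Linear programs then assemble the local estimates (§5).

## 2 Background and Related Work

Table 1 compares the available guarantees. The theorem of [2] also assumes equicontinuity of the rescaled stationary distribution, which is conjectured there. Terada and von Luxburg [3] study embedding in the same range of $k$ as [2]; see [4] for a discussion of their argument.

**Table 1.** Conditions for consistent recovery.

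| Work | Observation | Dimension | Neighbors |
|---|---|---|---|
| [1] | directed graph | $d=1$ | $k\gg n^{2/3}(\log n)^{1/3}$ |
| [2] | directed graph | any | $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$ |
| [4] | graph and local distance comparisons | any | $k\gg\sqrt{n\log n}$ |
| Theorem 1 | undirected graph | $d=2$ | $k\to\infty$ |
| Theorem 1 | undirected graph | $d\ge3$ | $k\ge k_0(d)$ |

Related work reconstructs geometric graphs whose connection rule is a fixed function of distance [6, 7, 8]. That rule supplies a common unit of length, which a $k$NN graph lacks. We borrow the use of common neighbors to estimate edge lengths, as in [7]. Our reconstruction must also tolerate the shortcuts along the boundary observed in [6].

Subramonian, Kang, and Sun [9] bound the variance of independent features aggregated by a random walk through the walk's collision probability. We use a finite-range version of this bound at every scale. Averaging over rarely intersecting paths also underlies group synchronization on grids [10], where the grid is known and the noise is independent. Our distance estimates adapt methods from percolation [11, 12, 13], and our bias expansion is a form of Doeblin's decomposition.

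## 3 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open, and convex, with $d\ge2$. Draw $n$ independent points from a density $p=e^f$ on $\Omega$. We assume that $f$ extends to a $C^2$ function on $\mathbb R^d$ that is bounded together with its first two derivatives.

The *symmetric* graph joins two points if either is among the other's $k$ nearest neighbors. The *mutual* graph joins them if both are. The estimator sees one of these graphs and knows $d$, $k$, and the graph type. It does not know $\Omega$ or $f$. In the analysis we identify each vertex with its point.

Write $\omega_d$ for the volume of the unit ball, and set
$$
r=(k/n)^{1/d},\qquad s=r\sqrt k,\qquad N=nr^2,\qquad \eta=N^{-1/(2d)},\qquad n_*=n^{1/(100d^2)}.
$$
Here $r$ is the order of an edge length and $s$ is the size of the local signal. There are about $r^{-d}$ independent locations, so $N=s^2r^{-d}$ is the overall squared signal-to-noise ratio.

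Constants $c,C_d>0$ depend only on $d$, while $C$ may also depend on $\Omega$ and $f$. All may change from line to line. Throughout, $k_0(d)\le k\le n_*$, and $N$ is large in terms of $\Omega$ and $f$.

The *Poisson model* is the Poisson process $\Pi$ on $\mathbb R^d$ with intensity $\lambda(x)=ne^{f(x)}$. Lemma 1 and Theorem 3 concern this model, and Theorem 1 concerns the $n$-point sample. All proofs are in Appendix A.

## 4 Recovery at Bounded Degree

**Theorem 1.** *For every $d\ge2$ there are $k_0,c>0$ and a polynomial-time estimator with the following property. Let $k_0\le k\le n_*$. Given the symmetric or mutual $k$NN graph, the estimator returns numbers $\hat f(u)$ and $\hat d(u,v)$ for the vertices of the largest component $\mathcal C$. With probability at least $1-CN^{-c}$,*
$$
|\mathcal C|\ge\big(1-e^{-k^{1/3}}-CN^{-c}\big)n,
$$
*and there is $t\in[1/C,C]$ such that*
$$
\left|\hat f(u)-\hat f(v)-\log\frac{p(u)}{p(v)}\right|+\Big|\hat d(u,v)-t|u-v|\Big|\le CN^{-c}
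$$
*for all $u,v\in\mathcal C$ at distance at least $C\eta$ from $\partial\Omega$.*

Since $N=k^{2/d}n^{1-2/d}$, the error is polynomially small in $n$ when $k$ is fixed and $d\ge3$. For $d=2$, it vanishes as $k\to\infty$. The unknown scale is unavoidable, because dilations preserve the graph. The theorem also applies to directed graphs, which can be symmetrized.

### 4.1 Degree Signal

Define the normalized degree $Z(u)=|\deg u-k|/\sqrt k$, and let $\chi(t)=\big((t-3)(4-t)\big)_+$.

**Theorem 2.** *There is a Lipschitz function $\Psi:[0,\infty)^2\to[0,5^{-d-1}]$, depending only on $d$, with the following property. Let $\Pi$ be Poisson with constant intensity $\lambda=k/\omega_d$. Let $\phi$ be affine with unit gradient $e$, let $U$ be a ball containing $B(0,10)$, and set $\Sigma=k^{-1/2}\int_U\phi\,d(\Pi-\lambda)$. With degrees computed in $\Pi\cup\{0,y\}$, the limit*
$$
\lim_{k\to\infty}\int\chi(|y|)\,\langle y,e\rangle\,\mathbb E\big[\Psi(Z(0),Z(y))\,\Sigma\big]\,dy \tag{1}
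$$
*exists, is nonzero, and depends only on $d$ and the graph type.*

The variable $\Sigma$ is the score for tilting the density in direction $e$, so (1) is a first-order response. In the symmetric graph, the vertices three to four edge lengths from a hub have larger degrees on its denser side.

### 4.2 Graph Ruler

Let $V(t)$ be the fraction of a unit ball covered by another unit ball whose center is at distance $t$. Give each edge the weight $t\in[1/4,1]$ for which $kV(t)$ is closest to the number of common neighbors of its endpoints. Let $D$ be the weighted shortest-path distance. We use the scales
$$
m_j=10^{j+3},\qquad \epsilon_j=(km_j)^{-\alpha}+(rm_j)^\alpha,\qquad \sigma_j=\epsilon_j^{1/4},\qquad 0\le j\le J,
$$
where $J$ is the largest index with $rm_J\le\eta$, and $\alpha=\alpha(d)>0$ is small.

For a *reference intensity* $\lambda$, put $\rho=\mu^{-1}(k/(\omega_d\lambda))^{1/d}$ and $L_j=m_j\rho$. The constants $\mu$ and $\theta_j$ are supplied by Lemma 1. We write $\rho(x)$ and $L_j(x)$ when the reference is $\lambda(x)$. A configuration is *$j$-good at $x$* if the following hold in $W=B(x,100L_j)$.

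- **(G1)** Every edge with an endpoint in $W$ is shorter than $L_j/100$.
- **(G2)** Exactly one component $\mathcal C$ meeting $W$ has Euclidean diameter above $L_j/100$. For $u,v\in\mathcal C\cap W$, the numbers $D(u,v)$ and $|u-v|/\rho$ differ by at most $\epsilon_jm_j$, unless both are below $1$.
- **(G3)** Every ball $B\subset W$ of radius at least $\epsilon_jL_j/1000$ contains $(1\pm\epsilon_j)\theta_j\lambda|B|$ vertices of $\mathcal C$.

Let $\mathcal A_j(x)$ be the event that the configuration is $i$-good at $x'$ for all $\lfloor j/2\rfloor\le i\le j$, all $x'\in B(x,100L_j(x))$, and all references within a factor $1\pm\sqrt r$ of $\lambda(x')$.

**Lemma 1.** *There are $\mu=1\pm k^{-c}$ and $\theta_j\in[1-e^{-k^{1/3}},1]$, not depending on $f$, such that*
$$
\mathbb P\big(\mathcal A_j(x)^c\big)\le\exp\big(-(km_j)^c\big).
$$
*Moreover, $\mathcal A_J(x)$ is implied by an event that obeys the same bound and depends only on the points in $B(x,C\eta)$.*

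For fixed $k$, the ruler can fail at a positive fraction of locations on small scales. Its accuracy and reliability both improve on larger scales.

### 4.3 Multiscale Graph Filter

We represent a direction by a pair of vertices. For a pair $(u,v)$, the quantity
$$
\pi(w)=\frac{D(u,w)^2+D(u,v)^2-D(v,w)^2}{2D(u,v)}
$$
estimates the coordinate of $w$ along the axis from $u$ to $v$. We define $G_j(u,v)$ for pairs with $D(u,v)\in[m_j/2,2m_j]$. At the bottom level,
$$
G_0(u,v)=\operatorname{clip}_{[-1,1]}\Big(\frac1k\sum_w\chi(D(u,w))\,\pi(w)\,\Psi(Z(u),Z(w))\Big).
$$

For $j\ge1$, write $m=m_{j-1}$. The *candidates* are the pairs $(u',v')$ with $D(u,u'),D(u,v')\in[90m,110m]$ and $D(u',v')\in[m/2,2m]$. With $\psi(t)=\min(1,(1-t)_+)$, give each candidate the weight
$$
\psi(q_1)\,\psi(q_2/\sigma_j^2), \tag{2}
$$
where
$$
q_1=\frac{D(u,u')^2-200m\,\pi(u')}{m^2}+10^4,\qquad
q_2=\frac{D(u',v')^2-2m\,(\pi(v')-\pi(u'))}{m^2}+1.
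$$
Let $P_j$ be the transition matrix obtained by normalizing these weights, with a zero row when they all vanish. Set $G_j=P_jG_{j-1}$.

Each step moves the pair forward, shrinks it tenfold, and nearly preserves its direction. The walk therefore enters unexplored territory while remembering where it was pointing.

**Theorem 3.** *There are numbers $g$ and $\beta$, depending only on $n,k,d$ and the graph type, with $c\sqrt k\le|\beta|\le C_d\sqrt k$, such that the following holds. Fix $x,y$ with $|y-x|/L_J(x)\in[0.9,1.1]$, and let $e=(y-x)/|y-x|$. On $\mathcal A_J(x)$, draw $u$ and $v$ uniformly from the vertices of $\mathcal C$ within distance $\epsilon_JL_J(x)$ of $x$ and $y$, respectively. Then*
$$
\mathbb E\Big[\mathbf 1_{\mathcal A_J(x)}\,\big|G_J(u,v)-g-\beta\rho(x)\langle\nabla f(x),e\rangle\big|\Big]\le CsN^{-c}.
$$

The dimension enters through collisions. In the ideal version of the walk (§A.3), two independent copies end within $O(r)$ of each other with probability $O((r/\eta)^d)$. The surviving noise is of order $(r/\eta)^{d/2}$, while the signal is of order $r\sqrt k$. For fixed $k$, the signal dominates when $d\ge3$.

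## 5 Reconstruction of Density and Distances

Let $\mathcal P$ be the set of pairs in the largest component with $D\le2m_J$, and let $\mathcal P'$ be the subset with $D/m_J\in[0.95,1.05]$. Call a vertex function $\varphi$ *feasible* if $|\varphi(u)-\varphi(v)|\le\eta\log N$ on $\mathcal P$. The estimator has three steps.

- **Estimating local differences.** For $(u,v)\in\mathcal P'$, set
$$
\hat\Delta(u,v)=\frac{D(u,v)}{2\beta}\big(G_J(u,v)-G_J(v,u)\big).
$$
- **Fitting the log-density.** Let $\hat f$ minimize $\sum_{\mathcal P'}|\varphi(v)-\varphi(u)-\hat\Delta(u,v)|$ over feasible $\varphi$. Shift it to have median zero.
- **Fitting distances.** Put $D'(u,v)=re^{-\hat f(u)/d}D(u,v)$. For a small constant $c_0=c_0(d)$, let $\hat d(u,v)$ be the maximum of $\varphi(u)-\varphi(v)$ over feasible $\varphi$ satisfying
$$
\sum_{(u',v')\in\mathcal P}\big(|\varphi(u')-\varphi(v')|-D'(u',v')\big)_+\le n^2\eta^{d+1}N^{-c_0}. \tag{3}
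$$

Computing $G_J$ takes $O(n^4\log n)$ arithmetic operations, and the fitting steps are linear programs. The number $\beta$ does not depend on the unknown distribution, and one simulation calibrates it (§A.4).

## 6 Conclusion

In dimension at least three, an undirected $k$NN graph with fixed, sufficiently large $k$ determines the density and Euclidean geometry of its largest component. The information lies in correlations between nearby degrees, and it can be aggregated without knowing the vertex positions. Appendix B describes the cases that remain open.

## Appendix

## A Proofs

### A.1 Theorem 2

**Limit of the degrees.** Let $\zeta$ be the centered Gaussian field with covariance $V(|x-x'|)$. Balls form a VC class, so the functional central limit theorem [15] applies to $k^{-1/2}(\Pi(B(x,t))-kt^d)$. This process converges in law, jointly with $\Sigma$ and uniformly on compact sets, to a continuous field that equals $\zeta$ at $t=1$. Inverting in $t$ shows that the $k$NN radius $R$ satisfies $\sqrt k(R(x)^d-1)\to-\zeta(x)$ in the same sense. Adding two points does not affect this limit.

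In the symmetric graph, $\deg x-k$ counts the points $w$ with $R(x)<|w-x|\le R(w)$. Use the coordinates $\nu=(w-x)/|w-x|$ and $t=\sqrt k(|w-x|^d-1)$. The intensity becomes $\sqrt k\,d\nu\,dt$, where $d\nu$ is the uniform probability measure on the sphere. Sandwich the counted region between finite unions of fixed rectangles and apply the law of large numbers. Jointly for $x\in\{0,y\}$, this gives
$$
Z(x)\to Z_x:=\int\big(\zeta(x)-\zeta(x+\nu)\big)_+\,d\nu .
$$
For the mutual graph, $\zeta$ is replaced by $-\zeta$, which only changes the sign of (1). We treat the symmetric graph.

**Response.** The limit of $\Sigma$ has covariance $\phi(x)$ with $\zeta(x)$ for $|x|\le5$. By uniform integrability and the Cameron–Martin formula, the expectation in (1) converges to the derivative of $\mathbb E\Psi(Z_0,Z_y)$ under the shift of $\zeta$ in direction $\phi$. This derivative is
$$
-\big\langle e,\ \mathbb E[\partial_1\Psi\cdot H_0+\partial_2\Psi\cdot H_y]\big\rangle,\qquad H_x=\int\nu\,\mathbf 1\{\zeta(x)>\zeta(x+\nu)\}\,d\nu. \tag{4}
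$$
It suffices to make the integral of (4) against $\chi(|y|)\langle y,e\rangle$ positive for $\Psi(a,b)=e^{ta}b$ with some large $t$. By dominated convergence, we can then cap both arguments at a large constant and rescale.

**Tilting toward a hub.** Put $\xi(\nu)=\zeta(\nu)-\zeta(0)$, $\Lambda=-\int\xi$, and $v=\operatorname{Var}\Lambda$. The covariance of $\xi$ is $1-2V(1)+V(|\nu-\nu'|)$. It is positive because $V(1)<1/2$, and its integral over $\nu'$ equals $v$. Hence $v>0$, and $\operatorname{Var}\int_A\xi\le v|A|$ for every subset $A$ of the sphere.

We have $Z_0=\Lambda+\int\xi_+$. Tilting the law by $e^{t\Lambda-t^2v/2}$ shifts $\zeta$ by $th$, where $h(x)=\operatorname{Cov}(\Lambda,\zeta(x))$. It shifts $\xi$ by $-tv$. The remaining factor of $e^{tZ_0}$ becomes $Q=\exp(t\int(\xi-tv)_+)$. On $\{\max\xi<tv\}$ we have $Q=1$, and the shifted $H_0$ vanishes.

The complementary event is negligible. If $w$ has Cameron–Martin norm $\|w\|$ for $\xi$, then
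$$
\int(w-v)_+=\sup_A\int_A(w-v)\le\sup_A\Big(\|w\|\sqrt{v|A|}-v|A|\Big)\le\frac{\|w\|^2}{4}.
$$
The fields $\xi/t$ satisfy the large deviation principle in the uniform norm, with speed $t^2$ and rate $\|w\|^2/2$ [16]. Varadhan's upper bound therefore gives
$$
\limsup_{t\to\infty}t^{-2}\log\mathbb E\big[Q^{3/2};\max\xi\ge tv\big]\le-\tfrac18\inf_{\max w\ge v}\|w\|^2<0.
$$
All other factors in (4) have moments polynomial in $t$, so Hölder's inequality applies. Thus $e^{-t^2v/2}$ times (4) equals $-\langle e,\mathbb EH_y[\zeta+th]\rangle+o(1)$, uniformly over $3<|y|<4$.

Finally, $h(x)=-\int V(|x-\nu|)\,d\nu$ for $|x|\ge2$. This is negative for $|x|<3$ and zero for $|x|\ge3$. Hence, for $3<|y|<4$,
$$
\mathbb EH_y[\zeta+th]\to\tfrac12\int\nu\,\mathbf 1\{|y+\nu|<3\}\,d\nu .
$$
The limit is a strictly negative multiple of $y$. The required integral is therefore positive for large $t$. ∎

### A.2 Lemma 1

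We first take constant intensity $\lambda=k/\omega_d$ and one scale $m\ge1000$. Let $A=A(d)$ be a large constant.

**Open sites.** Put $\delta=k^{-1/(2d+4)}$. Call a site of $\mathbb Z^d$, or its unit cube, *open* if every cube of the $\delta$-grid within distance $20d$ contains $(1\pm\delta)\lambda\delta^d$ points. Otherwise it is *closed*. Openness has finite range of dependence, and by Chernoff's bound a site is closed with probability at most $e^{-c\sqrt k}$.

Every edge is a radius of a ball containing at most $k+1$ points. If its length exceeds $5$, each of its points is within distance $2$ of the center of a sub-ball of radius $2$. Such an edge meets only closed sites. It follows that, near an open site, all neighborhoods are sandwiched between balls of radii $1\pm C_d\delta$. Edge weights there equal $\max(1/4,|u-v|)\pm C_d\delta$, and the vertices near any connected set of open sites are connected.

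**Scales $m\le k^A$.** With probability $1-e^{-c\sqrt k}$, all sites in $B(0,10^5m)$ are open. Then $D(u,v)=(1\pm C_d\delta)|u-v|$ for $u,v\in B(0,10^4m)$ with $|u-v|\ge1/2$. The lower bound follows edge by edge. For the upper bound, follow the segment in steps of length between $1/3$ and $2/3$. The counts in (G3) follow from the grid, with $\theta=1$.

**Scales $m\ge k^A$: connectivity.** Put $t=m^{1/A}\ge k$. A closed cluster is a component of closed sites under $\ell_\infty$-adjacency. Let $\mathcal H$ be the event that every closed cluster meeting $B(0,2m^3)$ has diameter at most $t/100$, and every ball of radius $100t$ meeting $B(0,2m^3)$ has at most $t^{d+2}$ points. Counting closed paths and using Poisson tails gives $\mathbb P(\mathcal H^c)\le e^{-ct}$.

We use Kesten's boundary lemma [14]. If $K\subset\mathbb Z^d$ is finite and $\ell_\infty$-connected, then the sites that are $\ell_\infty$-adjacent to $K$ and joined to infinity by a lattice path avoiding $K$ form a connected set.

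Fill in the holes of each of the clusters above. Two sites outside the filled clusters can be joined by following a straight lattice route and detouring along these boundaries. The resulting path is open and stays within distance $t$ of the segment. Also, any graph path of diameter above $t$ passes through a site outside the filled clusters.

Consequently, on $\mathcal H$ and within $B(0,m^3)$, edges have length at most $t$, and a single component $\mathcal C$ has diameter above $t$. It meets every ball of radius $t$. Two of its vertices within distance $5t$ are connected inside a ball of radius $100t$. Chaining gives
$$
D(u,v)\le C_dt^{d+2}(1+|u-v|)\qquad(u,v\in\mathcal C). \tag{5}
$$

**Concentration.** Define a passage time $\tau(x,y)$ between arbitrary points by allowing two kinds of moves. A *jump* of length $\ell$ costs $H(1+\ell)$, where $H=t^{d+4}$. An edge of length at most $t$ costs its weight, computed using only the common neighbors within distance $t$ of both endpoints. The availability and cost of an edge depend only on the points within distance $3t$.

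Let $x,y\in B(0,10^4m)$. An optimal route has at most $C_dHm$ edges and stays in $B(0,m^3)$. On $\mathcal H$ we have $\tau=D$ between vertices of $\mathcal C$. Indeed, an excursion from $\mathcal C$ with $q\ge1$ jumps of total length $\ell$ travels at most $\ell+qt$ and costs at least $H(q+\ell)$. By (5), it cannot help.

Talagrand's inequality [11] states the following for independent coordinates. If $\tau(\Pi')\le\tau(\Pi)+\sum_{i:\Pi_i\ne\Pi_i'}a_i(\Pi)$ and $\sum_ia_i(\Pi)^2\le v$ always hold, then $\mathbb P(|\tau-\operatorname{med}\tau|\ge b)\le4e^{-b^2/(4v)}$.

Take the coordinates to be cubes of side $t$. Each cube affects $n_i\le C_dHt$ edges of an optimal route, since otherwise a jump would shorten it. Also $\sum_in_i\le C_dHm$. Replacing affected edges by jumps permits $a_i=2Htn_i$, so $v\le t^{C_d}m$. For large $A$, deviations above $m^{2/3}$ have probability at most $4e^{-t}$.

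By isotropy, the median is a function $\bar\tau_m(|x-y|)$. Moving an endpoint by at most $1$ changes $\tau$ by at most $2H$. A union bound over a net gives, with probability $1-e^{-ct}$,
$$
D(u,v)=\bar\tau_m(|u-v|)\pm C_dm^{2/3}\qquad(u,v\in\mathcal C\cap B(0,10^4m)). \tag{6}
$$

**Linearity.** On any configuration satisfying $\mathcal H$ and (6), we can read off
$$
\bar\tau_m(a+b)=\bar\tau_m(a)+\bar\tau_m(b)\pm C_dm^{2/3}\qquad(a+b\le1000m).
$$
The upper bound is the triangle inequality. For the lower bound, cut a geodesic at its first exit from the ball of radius $a$ about one end and its last entrance into the ball of radius $b$ about the other. Overshoots cost $O(Ht)$.

Subtract the linear function that agrees with $\bar\tau_m$ at $1000m$. The bounded remainder $E$ satisfies $E(2a)=2E(a)$ and $E(1000m-a)=-E(a)$, both up to $C_dm^{2/3}$. Taking suprema gives $|E|\le C_dm^{2/3}$. Thus $\bar\tau_m(a)=\mu_ma\pm C_dm^{2/3}$.

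Comparing (6) at two scales within a factor $2$ shows that $\mu_m=\mu\pm C_dm^{-1/3}$ for some limit $\mu$. Comparing the two regimes at $m=k^A$ gives $\mu=1\pm C_d\delta$.

**Counts.** In each cube of side $t$, count the vertices joined to distance more than $t$ by edges of length at most $t$, and cap the count at $t^{d+2}$. These variables are stationary and have finite range of dependence. On $\mathcal H$ they count $\mathcal C$.

A given site lies in a filled cluster with probability at most $e^{-c\sqrt k}$. By Cauchy–Schwarz, the mean count is $\theta\lambda t^d$ with $\theta\in[1-e^{-k^{1/3}},1]$. Split the cubes into boundedly many independent classes and apply Hoeffding's inequality. With probability $1-e^{-ct}$, the relative error is at most $m^{-1/10}$ in every block of side about $\sqrt m$ in the window.

**Varying intensity.** At every scale we now have relative errors $(km)^{-c}$, with failure probability $\exp(-(km)^c)$, on an event determined within $O(m^3)$ edge lengths.

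For $m\le n_*$, compare the Poisson model on this window with constant intensity $\lambda(x)$. The likelihood ratio has second moment at most $\exp(Cr^2km^{3d+6})\le4$. Cauchy–Schwarz transfers the bound.

For $m>n_*$, apply the result at scale $n_*$ throughout $B(x,10^5m\rho)$. Cut segments and geodesics into pieces with displacement of order $n_*\rho$, and add the estimates. Add the counts in the same way. The relative errors are at most $n^{-c}+Crm$, and the failure probability is at most $\exp(-n^c)$.

For small $\alpha$, these estimates imply (G1)–(G3), with room to move the center by $L_j$ and change the reference by a factor $1\pm\sqrt r$. A union bound over levels and a net of centers completes the proof, since $m_{\lfloor j/2\rfloor}\ge\sqrt{m_j}$. At level $J$, all the events used depend only on $B(x,C\eta)$. ∎

### A.3 Theorem 3

**Ideal steps.** A level-$j$ *state* is a pair of points $z=(x,y)$ with $|y-x|/L_j\in[0.8,1.2]$. It is *standard* if this ratio lies in $[0.9,1.1]$. Its direction is $e=(y-x)/|y-x|$. Unless we say otherwise, its reference intensity is $\lambda(x)$.

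Write $\ell=L_{j-1}$. The ideal kernel $I_j$ moves $z$ to
$$
x'=x+\ell(100e+\xi),\qquad y'=x'+\ell(e+\sigma_j\xi'),
$$
where $\xi,\xi'$ are independent with density proportional to $\psi(|\xi|^2)$. Let $I_j^+$ be the same kernel with $\xi,\xi'$ uniform in $B(0,2)$. Neither kernel depends on $\Pi$.

On a $j$-good configuration, the *snap* $S_j$ replaces each point of a standard state by a uniform vertex of $\mathcal C$ within distance $\epsilon_jL_j$.

**Localization.** Among configurations that are $j$-good at $x$, the following hold. In the last two statements, $x$ and $y$ are vertices of $\mathcal C$.

- The snap is determined by the points in $B(x,2L_j)$.
- $G_j(z)$ is determined by the points in $B(x,14L_j)$.
- $P_j(z,\cdot)$ is determined by the *tube* of points within distance $4\ell$ of the segment $[x,x+100\ell e]$.

Indeed, by (G1), edges, weights, and degrees are determined within distance $L_j/20$. By (G2), so is membership in $\mathcal C$. The definition of $G_j$ uses only the $D$-ball of radius $13m_j$. Finally, (G2) keeps a geodesic within distance $C_d\sqrt{\epsilon_j}L_j+\rho$ of its chord, and places all candidates of positive weight within distance $2.2\ell$ of the segment.

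We now extend these objects to all configurations. If the points in the determining region have an extension of the stated kind, use the common value over all such extensions. Otherwise, use the identity kernel, the value $0$, and the kernel $I_j$, respectively. Call the results $S_j$, $\tilde G_j$, and $\tilde P_j$, and set $T_j=I_jS_{j-1}$.

These objects are exactly local and universally measurable. They are equivariant under similarities that also rescale the reference. For every configuration, a step of $\tilde P_j$ or $T_j$ satisfies
$$
|x'-x-100\ell e|\le1.1\ell,\qquad |y'-x'-\ell e|\le2\sigma_j\ell. \tag{7}
$$

**Lemma 2.** *Put $\gamma_j=C_d\sqrt{\epsilon_j}$. Suppose that levels $j$ and $j-1$ are good throughout $B(x,20L_j)$. If $\tilde z$ is a pair of vertices of $\mathcal C$ in the snap balls of $z$, then, as measures,*
$$
|P_j(\tilde z,\cdot)-T_j(z,\cdot)|\le\gamma_j\,I_j^+S_{j-1}(z,\cdot).
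$$

*Proof.* The density of $I_j$ is proportional to
$$
w(x',y')=\psi\Big(\frac{|x'-x-100\ell e|^2}{\ell^2}\Big)\,\psi\Big(\frac{|y'-x'-\ell e|^2}{\sigma_j^2\ell^2}\Big).
$$
Expand the squares and apply (G2). This shows that the weight (2) equals $w(u',v')+O(\epsilon_j/\sigma_j^2)$. Applying (G3) to the snap balls gives
$$
T_j(z,(u',v'))=\frac{w(u',v')+O(\sqrt{\epsilon_j})}{M},\qquad M=(\theta_j\lambda)^2\int w .
$$
Both quantities vanish unless the two arguments of $\psi$ in $w$ are at most $2$. On that set, $I_j^+S_{j-1}(z,(u',v'))\ge c/M$. Summing shows that the weights (2) total $(1+O(\sqrt{\epsilon_j}))M$. Normalizing proves the claim. ∎

Positivity of the total weight needs only (G2) and (G3) at level $j$, so $\tilde P_j$ is always a Markov kernel. For a level-$j$ state, define its *future* to be $U(z)=B(x+100\ell e,16\ell)$.

**Lemma 3.** *Consider a path that starts with a snap of a fixed state and continues by $\tilde P$-steps to a state $z$. Let $F(\mathrm{path},\Pi)$ be bounded and depend on $\Pi$ only through $U(z)$. Then its expectation is unchanged if its second argument is replaced by an independent copy of $\Pi$.*

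*Proof.* Let $U'(z)$ be the ball concentric with $U(z)$ of radius $18\ell$. Let $z^+$ be the preceding state, with direction $e^+$. By (7), the tube of $z^+$ lies in $\{\langle\cdot-x,e^+\rangle\le55\ell\}$, while $U'(z)$ lies in $\{\langle\cdot-x,e^+\rangle\ge75\ell\}$. Moreover, $U'(z)\subset U(z^+)$. By induction, $U'(z)$ misses all earlier tubes and the ball determining the initial snap. These margins allow the references along the path to vary by a factor $1+o(1)$.

Partition the paths into countably many classes, each with a fixed ball $Q$ satisfying $U(z)\subset Q\subset U'(z)$. Restricted to one class, the path measure depends only on $\Pi\setminus Q$, while $F$ depends only on $\Pi\cap Q$. These are independent. ∎

**Expansion.** Let $j_*$ be the largest index with $m_{j_*}\le n_*$. Fix one reference $\lambda$ for all levels up to $j_*$, and define
$$
Y_0=\tilde G_0,\qquad Y_l=(\tilde P_l-T_l)Y_{l-1}+(\tilde G_l-\tilde P_l\tilde G_{l-1}),\qquad F_l=T_{l+1}Y_l .
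$$
Induction gives
$$
\tilde G_j=Y_j+\sum_{l<j}\tilde P_j\cdots\tilde P_{l+2}F_l . \tag{8}
$$
The function $Y_l$ is determined by $B(x,14L_l)$, so $F_l(z)$ is determined by $U(z)$. We always have $|Y_l|\le3\cdot2^l$.

On $\mathcal A_l$, the second bracket in the recursion vanishes at levels above $\lfloor l/2\rfloor$, for states in $\mathcal C$. By Lemma 2, each of these levels contracts by a factor $C_dk^{-\alpha/2}$. Lemma 1 bounds the contribution of $\mathcal A_l^c$. Hence
$$
\big\|S_l|Y_l|\big\|_2\le k^{-cl},\qquad\|F_l\|_2\le k^{-cl}\qquad(l\ge1). \tag{9}
$$
We choose $k_0$ so that $k^{-cj_*}\le n^{-10}$.

**Response of each term.** Let $\mathbb E_0$ refer to constant intensity $\lambda$. The value $F_l(z)$ depends on $z$ only through $x$ and $e$. By equivariance, there are numbers $g_l,\kappa_l,\beta_l$, independent of $z$ and $\lambda$, such that for affine $\phi$,
$$
\mathbb E_0F_l=g_l,\qquad
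\mathbb E_0\Big[F_l\int_{U(z)}\phi\,d(\Pi-\lambda)\Big]=\kappa_l\phi(x)+\beta_l\rho\langle\nabla\phi,e\rangle .
$$
The ball $U(z)$ contains $O(km_l^d)$ points on average. Cauchy–Schwarz and (9) give $|\kappa_0|+|\beta_0|\le C_d\sqrt k$ and
$$
|g_l|\le k^{-cl},\qquad m_l(|\kappa_l|+|\beta_l|)\le k^{1/2-cl}\qquad(l\ge1). \tag{10}
$$

We also have $|\beta_0|\ge c\sqrt k$. To see this, let $k\to\infty$. With probability tending to one, all sites relevant to $F_0$ are open and the clipping is inactive. Up to $o(1)$ in $L^2$, we may replace $D(u,w)$ by $|w-u|/\rho$, replace $\pi(w)$ by $\langle w-u,e\rangle/\rho$, and replace the snap counts by their means. The two-point Mecke formula then identifies the limit of $\beta_0/\sqrt k$ as $\omega_d^{-1}$ times (1).

Now suppose that the intensity on $U(z)$ is $\lambda(1+\phi+O(r^2n_*^2))$, with $|\phi|\le Crn_*$. Expanding the Poisson likelihood ratio leaves a remainder of at most $C\|F_l\|_\infty(kn_*^d\cdot rn_*)^2$. By the choice of $n_*$,
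$$
\mathbb EF_l(z)=g_l+\kappa_l\phi(x)+\beta_l\rho\langle\nabla\phi,e\rangle+O(r^{3/2}). \tag{11}
$$

**Expectation.** Write $\bar G_j=S_j\tilde G_j$ and $g=\sum_{l<j_*}g_l$. Fix a standard state $z$ of level $j\ge1$, and put $i=\min(j,j_*)$. Snap $z$ and run the $\tilde P$-walk $z_j,\dots,z_1$, freezing the reference at $\lambda(x_i)$ from level $i$ downward.

Outside an event of probability $n^{-10}$, all levels from $j_*$ upward are good throughout the region that the walk can reach. We may therefore apply (8) at $z_i$. Lemma 3 replaces each $F_l$ by its expectation, and (11) applies with $\phi=\langle\nabla f(x_i),\cdot-x_i\rangle$. We obtain
$$
\mathbb E\bar G_j(z)=\sum_{l<i}g_l+\mathbb E[\phi(x_1)]\sum_{l<i}\kappa_l+\mathbb E\langle\nabla f(x_i),W_i\rangle+O(k^{-ci}+r^{4/3}), \tag{12}
$$
where
$$
W_i=\sum_{l<i}\big(\kappa_l(x_{l+1}-x_1)+\beta_l\rho\,e_{l+1}\big).
$$
By (7) and (10), every path satisfies
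$$
|W_i-\beta_0\rho e_i|\le\rho k^{1/2-c}. \tag{13}
$$

Scale invariance makes the second term of (12) small. Take constant intensity $(1+r)\lambda$ and a snapped state of level $j_*$. Compute the mean of $G_{j_*}$ at this state using two references. Reference $(1+r)\lambda$ gives $g+O(r^{4/3})$. Reference $\lambda$, with $\phi\equiv r$, gives $g+r\sum_{l<j_*}\kappa_l+O(r^{4/3})$. The graph statistic does not depend on the reference, so
$$
\Big|\sum_{l<j_*}\kappa_l\Big|\le Cr^{1/3}.
$$
Combining this with (10), (12), (13), and $|\phi(x_1)|\le Crm_i$ gives
$$
|\mathbb E\bar G_j(z)-g|\le CB_j,\qquad B_j:=s+10^{-jd/2}. \tag{14}
$$
This bound is trivial for $j=0$.

To define $\beta$, take constant intensity and start at a level-$j_*$ state. Make the first step with $T_{j_*}$ and the remaining steps with $\tilde P$. By symmetry, $\mathbb E_0W_{j_*}=\beta\rho e_{j_*}$ for a number $\beta$. By (13), $|\beta-\beta_0|\le k^{1/2-c}$, so $\beta$ has the required size.

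Now take $j=J$ in (12). By Lemma 2, replacing $\tilde P_{j_*}$ by $T_{j_*}$ changes the third term by at most $Cs\gamma_{j_*}$. After this replacement, the rest of the walk depends only on $U(z_{j_*})$, so Lemma 3 applies. On that ball, the Poisson model is within total variation $\sqrt r$ of the constant-intensity model. Finally, (7) gives $|x_{j_*}-x|+|e_{j_*}-e|\le CN^{-c}$. Therefore
$$
\mathbb E\bar G_J(z)=g+\beta\rho(x)\langle\nabla f(x),e\rangle+O(sN^{-c}). \tag{15}
$$

**Collision probabilities.** Put $\Delta_0=\bar G_0$ and $\Delta_i=\bar G_i-I_i\bar G_{i-1}$. Then
$$
\bar G_j=\sum_{i\le j}I_j\cdots I_{i+1}\Delta_i .
$$
The variable $\Delta_i(z)$ depends only on $B(x,15L_i)$. Say that two independent ideal walks from the same level-$j$ state *collide at level $i$* if these balls intersect. Non-colliding walks contribute no covariance, so
$$
\operatorname{Var}(I_j\cdots I_{i+1}\Delta_i)\le\mathbb P(\text{collision at level }i)\,\sup_z\|\Delta_i(z)\|_2^2 . \tag{16}
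$$

The collision probability is at most $C_d10^{-d(j-i)}$. Indeed, the first position of an ideal walk has density at most $C_dL_j^{-d}$, and its directions depend only on the variables $\xi'$. Condition on these variables and on the later $\xi$. Each later step perturbs the identity by a map with Lipschitz constant at most $Crm_l$. These constants sum to at most $C\eta$, so the composition shrinks distances by at most a factor $2$. The preimage of a ball of radius $31L_i$ therefore has volume at most $C_dL_i^d$.

**Variance.** With the supremum taken over standard states, set
$$
A_j=\sup_z\big\|S_j|\tilde G_j-g|(z)\big\|_2,\qquad \delta_0=1,\qquad \delta_j=\gamma_jA_{j-1}+2e^{-(km_j)^c}.
$$
Apply Lemma 2 to the function $\tilde G_{j-1}-g$, and use Lemma 1 on the complementary event. This gives
$$
\Big\|\int S_j(z,d\tilde z)\,\big|\tilde G_j(\tilde z)-I_j\bar G_{j-1}(z)\big|\Big\|_2\le\delta_j . \tag{17}
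$$
In particular, $\|\Delta_j\|_2\le\delta_j$. By (16), $\operatorname{sd}(\bar G_j)\le C_d\sum_{i\le j}\delta_i10^{-(j-i)d/2}$. Together with (14) and (17), this yields
$$
A_j\le CB_j+C_d\sum_{i=1}^j\gamma_iA_{i-1}10^{-(j-i)d/2}.
$$
We have $B_{i-1}10^{-(j-i)d/2}\le10^{d/2}B_j$, and $\sum_i\gamma_i$ is small when $k_0$ and $N$ are large. Induction gives $A_j\le CB_j$. Substituting back, and using $\gamma_i\le10^{(J-i)/2}\gamma_J$, we find
$$
\delta_J+\operatorname{sd}(\bar G_J)\le C(r/\eta)^{d/2}+Cs\gamma_J\le CsN^{-c},
$$
because $(r/\eta)^{d/2}=sN^{-1/4}$. With (15) and (17), we conclude that
$$
\mathbb E\int S_J(z,d\tilde z)\,\big|\tilde G_J(\tilde z)-g-\beta\rho(x)\langle\nabla f(x),e\rangle\big|\le CsN^{-c}. \tag{18}
$$
On $\mathcal A_J(x)$ the localized objects equal the original ones, which proves the theorem. ∎

### A.4 Theorem 1

**Fixed sample size.** Call a point *interior* if its distance from $\partial\Omega$ is at least $C\eta$. We enlarge this constant a bounded number of times below. Interior points form a convex set $\Omega^\circ$.

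On a set of $p$-mass $q\le1/2$, the likelihood ratio of the $n$-point sample to the Poisson model, at a configuration with $i$ points, is
$$
\frac{\mathbb P(\operatorname{Poi}(n(1-q))=n-i)}{\mathbb P(\operatorname{Poi}(n)=n)}\le C .
$$
Thus (18) and the local event of Lemma 1 transfer to the sample at interior points. With probability $1-n^{-5}$, the sample is $J$-good throughout $\Omega^\circ$. The large components of overlapping windows coincide. By (G3), their common component has the size asserted in the theorem, so it is the largest component.

**Boundary pairs.** We claim that, with probability $1-n^{-5}$, every pair in $\mathcal P$ has $|u-v|\le C\eta$. Use cubes of side $Kr$. Call a cube *sparse* if some $y\in\Omega$ within distance $Kr$ of it has at most $k+1$ points in $B(y,Kr)$.

Except with exponentially small probability, the sample contains a Poisson sample of intensity $np/2$. For that sample, sparsity has finite range of dependence, and its probability is arbitrarily small when the constant $K$ is large. Counting paths shows that every self-avoiding path of at least $(\log n)^2$ cubes has fewer than half of its cubes sparse.

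By convexity, an edge longer than $2Kr$ meets only sparse cubes. A shorter edge meets at most $C_d$ cubes. A geodesic for a pair in $\mathcal P$ has at most $8m_J$ edges. Erasing loops from its sequence of cubes proves the claim.

By Chernoff's bound, $|\mathcal P|\le Cn^2\eta^d$, and at most $Cn^2\eta^{d+1}$ of these pairs have a non-interior endpoint.

**Density.** Integrate (18) over standard states. By (G3), each interior pair in $\mathcal P'$ receives weight at least $1/(Cn^2)$. By (G2) and Taylor's theorem, the target in (18) differs from $g+\beta(f(v)-f(u))/D(u,v)$ by at most $CsN^{-c}$. Markov's inequality gives, with probability $1-CN^{-c}$,
$$
\sum_{\mathcal P',\ \mathrm{interior}}\big|\hat\Delta(u,v)-f(v)+f(u)\big|\le Cn^2\eta^{d+1}N^{-c}. \tag{19}
$$
The true $f$ is feasible. Put $h=\hat f-f$ and compare the two objective values. Each boundary pair changes the comparison by at most $2\eta\log N$, so
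$$
\sum_{\mathcal P',\ \mathrm{interior}}|h(u)-h(v)|\le Cn^2\eta^{d+1}N^{-c}. \tag{20}
$$

Let $v(x)$ be a uniform vertex of $\mathcal C$ within distance $\epsilon_JL_J(x)$ of $x$. Draw $x,y$ independently and uniformly from $\Omega^\circ$. Divide $[x,y]$ into $M\asymp1/\eta$ equal pieces, each shorter than $L_J/100$. Every division point $x_i$ has bounded density.

Draw $w_i$ uniformly from the points at distance $(1\pm0.01)L_J(x_i)$ from $x_i$. The pairs $(v(x_i),v(w_i))$ and $(v(x_{i+1}),v(w_i))$ lie in $\mathcal P'$. Each equals a given pair with probability at most $C/(n^2\eta^d)$. The triangle inequality and (20) give
$$
\mathbb E\,|h(v(x))-h(v(y))|\le CN^{-c}.
$$

Feasibility implies $|h(u)-h(v)|\le C(|u-v|+\eta)\log N$ on interior vertices. Restrict $x$ and $y$ to balls of radius $a\ge\eta$ about any interior vertices $u$ and $v$. This yields
$$
|h(u)-h(v)|\le CN^{-c}a^{-2d}+Ca\log N. \tag{21}
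$$
Taking $a$ to be a small negative power of $N$ proves the density bound.

**Distances.** The density bound, the median normalization, and (G2) give a number $t\in[1/C,C]$ such that $D'(u,v)=t|u-v|\pm C\eta N^{-c}$ on interior pairs of $\mathcal P$. For small $c_0$, the function $\varphi=t|\cdot-v|$ is feasible and satisfies (3). Hence $\hat d(u,v)\ge t|u-v|$.

Conversely, let $\varphi$ be feasible and satisfy (3). In the chain above, $(x_i,x_{i+1})$ has density at most $CM^d$. So $(v(x_i),v(x_{i+1}))$ equals a given pair of $\mathcal P$ with probability at most $C/(n^2\eta^d)$. Summing along the chain gives
$$
\mathbb E\big(|\varphi(v(x))-\varphi(v(y))|-t|x-y|\big)_+\le CN^{-c_0}.
$$
The argument for (21) now gives $\varphi(u)-\varphi(v)\le t|u-v|+CN^{-c}$ for all interior $u,v$. This proves the distance bound.

**Calibration.** Inequality (19) persists if $\beta$ is multiplied by $1\pm CN^{-c}$. To obtain such a value, simulate $n$ points from the density proportional to $e^{x_1}$ on the unit cube. Take the median of
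$$
\frac{D(u,v)\big(G_J(u,v)-G_J(v,u)\big)}{2(v_1-u_1)}
$$
over the pairs in $\mathcal P'$ with $v_1-u_1\ge|u-v|/2$. There are of order $n^2\eta^d$ such pairs. By (19) applied to the simulation, the median equals $\beta(1\pm CN^{-c})$ with probability $1-CN^{-c}$. ∎

## B Limitations and Future Directions

**Dimension.** We do not settle $d=1$, or $d=2$ with fixed $k$. In the latter case $N$ stays bounded. This suggests that consistency is impossible, but we have not proved a lower bound.

**Coverage.** The guarantee excludes small components and a vanishing boundary layer. It assumes convex support and a smooth density bounded away from zero, and it concerns the sparse range $k\le n_*$.

**Constants.** We have not optimized $k_0$ or the error exponent, and the estimator is not designed for practical sample sizes. Our proof does not show that the simpler stationary-distribution estimator of [2] works at bounded degree.
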